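# Finite-Batch Collapse of W-Flow: Compactly Supported Densities Are Unstable under Mean Balanced and Unbalanced Sinkhorn Drifting for Every Batch Size B ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Flow and its unbalanced variant UW-Flow are justified by population Sinkhorn divergences, whose unique minimizer is the target. Both estimate the velocity from three independent minibatches, so that the target is an equilibrium of the expected update at every batch size. We prove that this equilibrium is unstable whenever the target is a compactly supported density. The result holds for the quadratic cost, every batch size $B\ge2$, every dimension, every entropic coefficient $\varepsilon>0$, and every marginal penalty $0<\tau\le\infty$. More generally, for a compactly supported target, each compactly supported equilibrium either has infinitely many unstable directions or is *collapsed* onto a proper real-analytic subset, which in dimension one is a finite set. For the continuous-time mean dynamics of an unrestricted generator and a Baire-generic initialization, every bounded convergent trajectory has a collapsed limit. Marginal relaxation does not remove the instability, but it bounds its cost. For $\tau<\infty$, the finite-batch and population energies differ by $O(B^{-\varepsilon/(2\tau+\varepsilon)})$, uniformly over dimensions and compactly supported distributions. No such uniform bound holds for balanced transport.

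## 1 Introduction

Drifting methods train a one-step generator by moving its outputs along a field computed from real and generated samples (Deng et al., 2026). W-Flow (Han et al., 2026) takes this field to be the Wasserstein gradient of the Sinkhorn divergence. UW-Flow (Jeon et al., 2026) uses the unbalanced Sinkhorn divergence. Jeon et al. prove that its population field identifies the target under support assumptions, and that it has smaller minibatch error than the balanced field on separated atomic modes.

These results leave open which distribution is learned at a fixed batch size. The fixed-budget ablation of Jeon et al. shows why this matters. It varies the transport batch size $B$ while keeping the number of samples per update constant. Sampling variance of order $1/B$ per batch therefore averages to the same order in every run. Yet the CIFAR-10 recall of W-Flow falls from $0.27$ at $B=64$ to $0.01$ at $B=4$, and that of UW-Flow falls from $0.45$ to $0.07$. This suggests studying the *mean* of the minibatch field.

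The mean field is the gradient of a finite-batch energy $F_B$, and it vanishes at the target because the self-reference batch is drawn independently. We show that the target nevertheless fails to minimize $F_B$, even locally. For every $B\ge2$, $\varepsilon>0$ and $0<\tau\le\infty$, every compactly supported target density is a saddle with infinitely many unstable directions. No other compactly supported density is a stable equilibrium either (Theorem 1). From a generic initialization, bounded trajectories of the mean dynamics can converge only to singular distributions (Theorem 2). Both restrictions $B\ge2$ and $\tau>0$ are necessary for the instability of the target.

The proof uses the analyticity of the Hessian kernel of $F_B$. Analyticity allows us to test positivity at points far from the data, where the transport problem can be solved asymptotically for an arbitrary target. There, a sample switches abruptly between two transport partners. This switch is incompatible with positivity.

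We also determine what marginal relaxation protects against. It bounds the population divergence of every distribution that $F_B$ prefers to the target. Under balanced transport to the uniform law on a high-dimensional cube, that divergence is unbounded, and low energy forces the mean norm far beyond the radius of the data.

## 2 Related Work

**Wasserstein flows for one-step generation.** Identifiability of population Sinkhorn fields is studied by He et al. (2026), Han et al. (2026), and Jeon et al. (2026). For balanced population flows, Hardion and Lacombe (2026) analyze convergence between Gaussians, and Feng (2026) bounds the long-time error. Shen et al. (2026) give a conditional convergence result for an unbalanced flow. Han et al. show that particle dynamics approach the population flow on finite time intervals as the sample sizes grow. We fix the batch size and let time tend to infinity.

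**Debiased minibatch transport.** Uncorrected minibatch transport losses have biased gradients (Bellemare et al., 2017). Subtracting a term computed from an independent generated batch goes back to the minibatch energy distance of Salimans et al. (2018). Fatras et al. (2021) observe that a debiased minibatch Wasserstein loss can be negative in particular cases. Chalvidal and Vanden-Eijnden (2026) use this correction with unregularized assignments and show that the expected step is a gradient vanishing at the target. Sampling errors of unbalanced entropic transport are studied by Séjourné et al. (2019) and Andrade et al. (2026). To our knowledge, no earlier result establishes instability for all compactly supported densities and all $B\ge2$, with either hard or relaxed marginals.

**Singular minimizers and saddle avoidance.** The closest mathematical precedent is Bilyk et al. (2021). They show that minimizers of rotation-invariant pair energies on spheres have support with empty interior when the kernel is analytic and not positive definite up to a constant. Following Finster and Schiefeneder (2013), they also disprove positivity by testing a high-order difference against a kink of the kernel. We use both ideas. Our kernel is an average of implicitly defined transport costs and depends on the unknown distribution, and its kink appears only asymptotically. The propagation of negative squares for holomorphic kernels is classical (Alpay et al., 1997). Our dynamical result uses a cone argument, in the spirit of the saddle avoidance theorem of Lee et al. (2016).

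## 3 Preliminaries

We first recall the population energies (Sec. 3.1). We then derive the mean dynamics of their minibatch estimator (Sec. 3.2).

### 3.1 Balanced and Unbalanced Sinkhorn Energies

Let $\mathcal P_c$ be the set of compactly supported probability measures on $\mathbb R^d$, and fix a target $p\in\mathcal P_c$. For $0<\varepsilon<\infty$ and $0<\tau<\infty$, define

$$
\mathrm{UOT}(q,p)=\inf_{\pi\ge0}\Big\{\int\tfrac12|x-y|^2\,d\pi+\tau\,\mathrm{KL}(\pi_1\|q)+\tau\,\mathrm{KL}(\pi_2\|p)+\varepsilon\,\mathrm{KL}(\pi\|q\otimes p)\Big\},
\tag{1}
$$

where $\mathrm{KL}(\mu\|\nu)=\int(r\log r-r+1)\,d\nu$ with $r=d\mu/d\nu$. The value $\tau=\infty$ denotes the balanced constraints $\pi_1=q$ and $\pi_2=p$. For finite $\tau$, write

$$
\sigma=2\tau+\varepsilon,\qquad \lambda=\frac{\tau}{\tau+\varepsilon}\in(0,1).
$$

The Sinkhorn divergence is

$$
\mathcal S(q,p)=\mathrm{UOT}(q,p)-\tfrac12\mathrm{UOT}(q,q)-\tfrac12\mathrm{UOT}(p,p).
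$$

It is nonnegative and vanishes only at $q=p$ (Feydy et al., 2019; Séjourné et al., 2019).

### 3.2 Three-Batch Estimation and Mean Dynamics

For batches $\mathbf x,\mathbf y\in(\mathbb R^d)^B$, let $U(\mathbf x,\mathbf y)$ be the cost (1) between their empirical measures. Draw independent batches $\mathbf X,\mathbf X'\sim q^{\otimes B}$ and $\mathbf Y\sim p^{\otimes B}$. Let $\pi$ and $\pi'$ be the optimal plans for $(\mathbf X,\mathbf Y)$ and $(\mathbf X,\mathbf X')$. W-Flow and UW-Flow use the velocity

$$
\widehat V(X_i)=B\sum_j\pi_{ij}(Y_j-X_i)-B\sum_j\pi'_{ij}(X'_j-X_i).
$$

Least-squares regression onto the targets $X_i+\eta\widehat V(X_i)$ fits their conditional mean. Define

$$
\begin{aligned}
F_B(q)&=\mathbb E\,U(\mathbf X,\mathbf Y)-\tfrac12\mathbb E\,U(\mathbf X,\mathbf X')-\tfrac12\mathbb E\,U(\mathbf Y,\mathbf Y'),\\
\Phi_q(x)&=B\,\mathbb E\big[U(\mathbf X,\mathbf Y)-U(\mathbf X,\mathbf X')\mid X_1=x\big],
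\end{aligned}
$$

where $\mathbf Y'$ is an independent copy of $\mathbf Y$. Conditioning on a sample means substituting its value, so $\Phi_q$ is defined on all of $\mathbb R^d$. Likewise, set

$$
\begin{aligned}
G_q(x,y)&=\mathbb E\big[U(\mathbf X,\mathbf X')\mid X_1=x,\ X'_1=y\big],\\
D_q(x,y)&=\mathbb E\big[U(\mathbf X,\mathbf Y)-U(\mathbf X,\mathbf X')\mid X_1=x,\ X_2=y\big],\\
H_q&=B(B-1)D_q-B^2G_q .
\end{aligned}
\tag{2}
$$

**Proposition 1 (Mean minibatch field).** *For $q\in\mathcal P_c$, the functions $\Phi_q$ and $H_q$ are real-analytic. They are the first and second variations of $F_B$, and*
$$
\mathbb E[\widehat V(X_1)\mid X_1=x]=-\nabla\Phi_q(x).
$$

The proof is in Appendix A. We call $q$ an *equilibrium* if $\nabla\Phi_q=0$ on $\operatorname{supp}q$. Since $\Phi_p\equiv0$, the target is always an equilibrium, with $F_B(p)=0$.

Fix a reference law $p_{\rm ref}$ on a cube $[0,1]^{d'}$ and an integer $k\ge0$. Generators range over $\mathcal X=C^k([0,1]^{d'};\mathbb R^d)$. The *mean dynamics* are

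$$
\partial_tf_t=-\nabla\Phi_{q_t}\circ f_t,\qquad q_t=(f_t)_\#p_{\rm ref}.
\tag{3}
$$

Solutions exist for all times (Appendix D.1). At an equilibrium $q$, a displacement field $\xi\in L^2(q;\mathbb R^d)$ evolves to first order under the self-adjoint operator

$$
(\mathcal L_q\xi)(x)=-\nabla^2\Phi_q(x)\,\xi(x)-\int\nabla_x\nabla_yH_q(x,y)\,\xi(y)\,dq(y).
\tag{4}
$$

A positive eigenvalue of $\mathcal L_q$ corresponds to an exponentially growing perturbation.

## 4 Finite-Batch Collapse

We first show that the second variation of $F_B$ always has negative directions (Sec. 4.1). We then transfer them to the support of an equilibrium (Sec. 4.2) and derive the consequences for training (Sec. 4.3). Finally, we compare hard and relaxed marginals (Sec. 4.4).

### 4.1 Negative Directions of the Finite-Batch Energy

Let $\mathcal M_0$ be the space of finitely supported signed measures on $\mathbb R^d$ with total mass zero. Write

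$$
Q_q(h,h')=\iint H_q(x,y)\,dh(x)\,dh'(y).
$$

**Proposition 2 (Infinitely many negative directions).** *Let $B\ge2$, $\varepsilon>0$, $0<\tau\le\infty$, and $p,q\in\mathcal P_c$. For every $n$, the form $Q_q$ is negative definite on an $n$-dimensional subspace of $\mathcal M_0$.*

The proof is in Appendix C. For finite $\tau$, we place one source sample at $Re$ and one self-reference sample at $Rte$, where $e$ is a unit vector and $R$ is large. At $t=1+\sqrt{1+\lambda}$, the source sample switches from this partner to the other $B-1$ reference samples. The switch creates high-frequency components in $H_q(Re,\cdot)$. A positive kernel would need matching components near its diagonal. There, however, $H_q$ is too close to a Gaussian kernel to have them.

### 4.2 Instability of Diffuse Equilibria

Call $q\in\mathcal P_c$ *collapsed* if some real-analytic function, defined and not identically zero on an open ball containing $\operatorname{supp}q$, vanishes on $\operatorname{supp}q$. Otherwise, call $q$ *diffuse*.

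A collapsed law has Lebesgue-null support (Mityagin, 2020), and for $d=1$ it has finite support. In particular, every compactly supported law with a nonzero absolutely continuous part is diffuse.

**Theorem 1 (No diffuse equilibrium is stable).** *Let $B\ge2$, $d\ge1$, $\varepsilon>0$, $0<\tau\le\infty$, and $p\in\mathcal P_c$.*

*(a) If $q\in\mathcal P_c$ is a diffuse equilibrium, then $\Phi_q$ is constant, and $\mathcal L_q$ is compact with infinitely many positive eigenvalues. This applies to $q=p$ whenever $p$ is diffuse.*

*(b) For every compact $\Omega\subset\mathbb R^d$, every local minimizer of $F_B$ on $\mathcal P(\Omega)$, in total variation, is collapsed.*

The proof is in Appendix C.3. Global minimizers on $\mathcal P(\Omega)$ exist by weak continuity. If $p$ is diffuse and supported in $\Omega$, their energy is strictly negative. The instability also persists when a diffuse law is replaced by a large training set.

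**Corollary 1 (Large datasets).** *Under the assumptions of Theorem 1, let $p$ be diffuse, and let $p_n$ be the empirical law of $n$ independent samples from $p$. Almost surely, the number of positive eigenvalues of (4) at $q=p_n$, with target $p_n$ and fixed $B$, tends to infinity with $n$.*

### 4.3 Collapse from Generic Initializations

We say that a solution of (3) *converges to* $q\in\mathcal P_c$ if $q_t\to q$ weakly. When $\tau=\infty$, we also require $\sup_{t\ge0}\|f_t\|_\infty<\infty$. The generators themselves need not converge.

**Theorem 2 (Generic collapse).** *Under the assumptions of Theorem 1, there is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ with the following property. If $f_0\in\mathcal G$ and the solution of (3) converges to $q\in\mathcal P_c$, then $q$ is collapsed.*

*If $p$ is diffuse, the initializations that converge to $p$ form a nowhere dense set. For each of them, there are $c>0$ and arbitrarily small perturbations in $\mathcal X$ whose solutions satisfy $F_B(q_t)\le-c$ for all large $t$.*

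The proof is in Appendix D. The constant $c$ does not shrink with the perturbation, so the instability holds for the nonlinear dynamics.

### 4.4 Effect of Marginal Relaxation

Theorems 1 and 2 hold for both hard and relaxed marginals. The two cases differ in how badly $F_B$ can misrank distributions.

**Proposition 3 (Uniform control under relaxation).** *For $0<\tau<\infty$, every $B,d\ge1$, and all $p,q\in\mathcal P_c$,*
$$
|F_B(q)-\mathcal S(q,p)|\le\frac{2\tau\sigma}{\varepsilon}\,B^{-\varepsilon/\sigma}.
$$
*In particular, the right-hand side bounds $\mathcal S(q,p)$ whenever $F_B(q)\le F_B(p)$.*

**Proposition 4 (Large defect under exact marginals).** *Let $\tau=\infty$, $\varepsilon>0$, $B\ge2$, and $d\ge18B^2\log B$. Let $p$ be uniform on $[-1,1]^d$. The set $\{q\in\mathcal P_c:F_B(q)\le-d/(20B)\}$ is nonempty, and $\mathcal S(\cdot,p)$ is unbounded on it. Each of its elements satisfies*
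$$
\mathbb E_q|X|\ge\frac{d}{20B\sqrt{\log B}}.
$$

Both proofs are in Appendix E. The target in Proposition 4 lies in the ball of radius $\sqrt d$. Thus, when $d\gg B^2\log B$, minimizing the balanced energy forces the mean norm far above the norm of every data point.

## 5 Exactly Solvable Cases

**One sample, or no marginal penalty.** For $B=1$ and $\tau<\infty$, we have $U(x,y)=\sigma(1-e^{-|x-y|^2/2\sigma})$. For $\tau=0$ and any $B$, we have $U(\mathbf x,\mathbf y)=\varepsilon B^{-2}\sum_{ij}(1-e^{-|x_i-y_j|^2/2\varepsilon})$. In both cases $F_B$ is a multiple of a squared Gaussian maximum mean discrepancy, and $p$ is its unique minimizer. Hence neither $B\ge2$ nor $\tau>0$ can be dropped from Theorem 1.

**Two samples with exact marginals.** For $B=2$ and $\tau=\infty$, the plan has one free parameter. Let $q^\Delta$ and $p^\Delta$ be the laws of $X_1-X_2$ and $Y_1-Y_2$. Optimizing the parameter gives

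$$
F_2(q)=\tfrac12|\mathbb E_qX-\mathbb E_pY|^2+\frac\varepsilon2\iint\log\cosh\Big(\frac{u\cdot v}{4\varepsilon}\Big)\,d(q^\Delta-p^\Delta)(u)\,d(q^\Delta-p^\Delta)(v).
$$

Suppose $d=1$, the means and variances agree, and the fourth central moments differ by $\delta$. Then $F_2(q)=-\delta^2/(1536\,\varepsilon^3)+O(\varepsilon^{-5})$ as $\varepsilon\to\infty$. In this case the energy rewards an error in kurtosis.

## 6 Conclusion

An independent self-reference batch makes the target stationary under the mean dynamics of W-Flow and UW-Flow. For compactly supported densities and $B\ge2$, it never makes the target stable. Generic trajectories that converge in the sense of Sec. 4.3 have collapsed limits. Marginal relaxation leaves this conclusion unchanged, while bounding the gap to the population energy independently of the dimension.

**Limitations.** We study the quadratic cost, compact supports, exact Sinkhorn solutions, and the mean dynamics of an unrestricted generator. A fixed architecture may exclude the unstable directions. Theorem 1 gives no lower bound on the growth rates, which may be very small for large $B$. It makes no claim about the stability of targets that are themselves collapsed. Theorem 2 restricts the possible limits but does not assert that trajectories converge.

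## Appendix A. Regularity of the Batch Cost

This section collects the properties of $U$ used later and proves Proposition 1.

Write $U(\mathbf x,\mathbf y)=u(\mathsf C)$, where $\mathsf C_{ij}=\frac12|x_i-y_j|^2$ and $u$ is the value of (1) over $B\times B$ matrices with uniform input weights.

**Lemma 1.** *The function $U$ is real-analytic, and $\partial u/\partial\mathsf C_{ij}=\pi_{ij}\in(0,1]$. If $\tau<\infty$, then*
$$
\pi_{ij}\le e^{-\mathsf C_{ij}/\sigma},
\tag{5}
$$
*and $U$ and each of its partial derivatives are bounded.*

*Proof.* The entropy term forces the minimizer to have positive entries. On positive matrices, the objective is analytic with positive definite Hessian. This remains true after restriction to the affine space of balanced plans. The analytic implicit function theorem gives analyticity, and the envelope theorem gives the derivative. For $\tau=\infty$, the constraints give $\pi_{ij}\le1$.

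Let $\tau<\infty$, and set $\alpha_i=-\tau\log(B\sum_j\pi_{ij})$ and $\beta_j=-\tau\log(B\sum_i\pi_{ij})$. The first-order condition is

$$
\varepsilon\log(B^2\pi_{ij})=\alpha_i+\beta_j-\mathsf C_{ij}.
\tag{6}
$$

Since $\alpha_i,\beta_j\le-\tau\log\pi_{ij}$, this implies (5). Summing the entries given by (6) over rows and columns yields

$$
\alpha_i=-\lambda\varepsilon\log\frac1B\sum_je^{(\beta_j-\mathsf C_{ij})/\varepsilon},\qquad
\beta_j=-\lambda\varepsilon\log\frac1B\sum_ie^{(\alpha_i-\mathsf C_{ij})/\varepsilon}.
\tag{7}
$$

The right-hand side of (7) is a $\lambda$-contraction of $(\alpha,\beta)$ in the sup norm. Its derivatives of positive order in $(\alpha,\beta,\mathsf C)$ are bounded. By implicit differentiation and induction, the derivatives of positive order of $(\alpha,\beta)$ in $\mathsf C$ are bounded too. By (6), every derivative of $\pi_{ij}$ in $\mathsf C$ is therefore $O(\pi_{ij})$.

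Consider a mixed derivative of $u$, and let $m$ be the largest entry of $\mathsf C$ in which it differentiates. Differentiating in that entry first shows that the derivative is $O(e^{-m/\sigma})$. In the chain rule for $U$, it is multiplied by derivatives of those same entries, each of size $O(1+\sqrt m)$. Hence the derivatives of $U$ are bounded. Comparison with $\pi=0$ gives $0\le U\le\sigma$. ∎

**Proof of Proposition 1.** Let $\mathcal B$ be any closed ball containing the supports of $p$ and $q$. By compactness, $U$ has a bounded holomorphic extension to a complex neighborhood of $\mathcal B^{2B}$. Averaging over samples in $\mathcal B$ preserves this property, so $\Phi_q$ and $H_q$ are analytic.

The cost $U$ is invariant under permutations within each batch and under exchange of the batches. Differentiating the product measures in $F_B(q+sh)$ therefore gives, for $h$ of mass zero,

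$$
F_B(q+sh)=F_B(q)+s\int\Phi_q\,dh+\frac{s^2}2Q_q(h,h)+O(s^3).
\tag{8}
$$

Finally, $\nabla_{x_1}U=\sum_j\pi_{1j}(x_1-y_j)$. Thus $\widehat V(X_1)=-B\nabla_{x_1}[U(\mathbf X,\mathbf Y)-U(\mathbf X,\mathbf X')]$, and averaging proves the last claim. ∎

## Appendix B. Analytic Transfer of Negative Directions

This section shows that perturbations supported on a uniqueness set for analytic functions approximate all other perturbations, as far as $Q_q$ can detect.

Fix a closed ball $\mathcal B$ containing the supports of $p$ and $q$. Let $\mathcal U=\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal B)<r_0\}$, with $r_0$ so small that $H_q$ is bounded and holomorphic on $\mathcal U\times\mathcal U$. Let $\mathcal A$ be the real Hilbert space of square-integrable holomorphic functions on $\mathcal U$ that are real on $\mathcal U\cap\mathbb R^d$.

A *test functional* has the form $h(\varphi)=\int\varphi\,dm_0+\int\nabla\varphi\cdot dm_1$, where $m_0$ and $m_1$ are finite real scalar and vector measures on $\mathcal B$, and $h(1)=0$. By Cauchy's estimates, $h$ is continuous on $\mathcal A$. Denote its dual norm by $\|h\|_*$. We extend $Q_q$ to test functionals by applying them to the two arguments of $H_q$.

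**Lemma 2.** *(i) There is $C$ such that $|Q_q(h,h')|\le C\|h\|_*\|h'\|_*$ for all test functionals.*

*(ii) Let $E$ be a linear space of test functionals. If the only elements of $\mathcal A$ annihilated by $E$ are the constants, then $E$ is $\|\cdot\|_*$-dense among all test functionals.*

*Proof.* Fix $w\in\mathcal U$. Write $H_q(\cdot,w)=\varphi_1+i\varphi_2$, where $\varphi_1(z)=\frac12\big(H_q(z,w)+\overline{H_q(\bar z,w)}\big)$. Both $\varphi_1$ and $\varphi_2$ lie in $\mathcal A$, with norms bounded uniformly in $w$. The function $w\mapsto h(H_q(\cdot,w))$ is therefore bounded by $C\|h\|_*$. It is holomorphic and real at real points, so it lies in $\mathcal A$. Applying $h'$ gives (i).

For (ii), use the Riesz representation. The closure of $E$ consists of all continuous functionals vanishing on the common kernel of $E$, and that kernel is the space of constants. ∎

## Appendix C. Negative Directions and Instability

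This section proves Proposition 2, first for exact marginals and then for relaxed marginals. It then derives Theorem 1. We drop the subscript $q$ from $G$, $D$, $H$, and $Q$.

Suppose that the maximal dimension of a negative definite subspace of $\mathcal M_0$ is a finite number $n\ge0$. Choose a basis $\mu_1,\dots,\mu_n$ of such a subspace with $Q(\mu_l,\mu_{l'})=-\delta_{ll'}$, and set

$$
\widetilde Q(h,h')=Q(h,h')+\sum_{l=1}^nQ(h,\mu_l)\,Q(h',\mu_l).
$$

The measure $h^\circ=h+\sum_lQ(h,\mu_l)\mu_l$ is $Q$-orthogonal to every $\mu_l$. By maximality, $\widetilde Q(h,h)=Q(h^\circ,h^\circ)\ge0$. Hence

$$
\widetilde Q(h,h')^2\le\widetilde Q(h,h)\,\widetilde Q(h',h')\qquad\text{on }\mathcal M_0.
\tag{9}
$$

We derive a contradiction from (9). Fix a unit vector $e$ and $\rho>0$ such that $p$, $q$, and all $\mu_l$ are supported in $\{|x|\le\rho\}$. Constants below may depend on all these data, but not on the parameter $R\to\infty$.

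### C.1 Exact Marginals

For $\tau=\infty$, expanding the squared distances gives

$$
U(\mathbf x,\mathbf y)=\frac1{2B}\sum_i(|x_i|^2+|y_i|^2)-\Gamma(\mathbf x,\mathbf y),\qquad
\Gamma=\max_\pi\sum_{ij}\pi_{ij}\big(x_i\cdot y_j-\varepsilon\log(B^2\pi_{ij})\big).
\tag{10}
$$

The maximum is over balanced plans, for which $\sum_{ij}\pi_{ij}\log(B^2\pi_{ij})\in[0,\log B]$. Terms of $H(x,y)$ that depend on only one argument do not contribute to $Q$. We may therefore replace $U$ by $-\Gamma$ in (2). The resulting kernel is $O((1+|x|)(1+|y|))$.

Let $\nu_R=(\delta_{Re}-\delta_0)/R$. This growth bound shows that $Q(\nu_R,\mu_l)$ and $\widetilde Q(\nu_R,\nu_R)$ are bounded. Apply (9) and Lemma 2(i) with $\mathcal B=\{|x|\le2\rho\}$. For every $h\in\mathcal M_0$ supported in $\mathcal B$,

$$
|Q(h,\nu_R)|\le C\|h\|_*.
\tag{11}
$$

If $y_1=Re$ and all other samples lie in $\mathcal B$, then

$$
\Gamma(\mathbf x,\mathbf y)=\frac RB\max_ie\cdot x_i+O(1).
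$$

The upper bound holds because the first column has mass $1/B$, and a permutation plan gives the lower bound. By the same estimate with the batches exchanged, $D(x,Re)/R$ has a limit independent of $x$. Therefore $Q(h,\nu_R)\to\int\psi\,dh$, where

$$
\psi(x)=B\,\mathbb E\max\{e\cdot x,\ e\cdot X_2,\dots,e\cdot X_B\}.
$$

By (11), $|\int\psi\,dh|\le C\|h\|_*$.

Since $B\ge2$, the function $\psi$ is constant on $\{e\cdot x<-\rho\}$. By Lemma 2(ii), the elements of $\mathcal M_0$ supported in $\mathcal B\cap\{e\cdot x<-\rho\}$ are dense. Thus $\int\psi\,dh=0$ for every $h\in\mathcal M_0$ supported in $\mathcal B$. This contradicts $\psi(2\rho e)-\psi(-2\rho e)\ge B\rho$. ∎

### C.2 Relaxed Marginals

Let $\tau<\infty$. The kernel $H$ is bounded and continuous. By weak approximation, positivity of $\widetilde Q$ extends to all finite signed measures of mass zero. For such a measure $\mu$ and a complex measure $\nu$ of mass zero, applying (9) to the real and imaginary parts of $\nu$ gives

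$$
|\widetilde Q(\mu,\nu)|^2\le\widetilde Q(\mu,\mu)\,\widetilde Q(\nu,\bar\nu).
\tag{12}
$$

**Decoupling of distant samples.** Let $\Lambda(x)=\exp\big(-(|x|-\rho)_+^2/2\sigma\big)$. By (5), raising an entry $\mathsf C_{ij}$ to $+\infty$ changes $u$ by at most $\sigma e^{-\mathsf C_{ij}/\sigma}$. In the limit, the plan is constrained by $\pi_{ij}=0$. Thus cutting all links between a sample $x$ and the samples in $\{|z|\le\rho\}$ changes $U$ by $O(\Lambda(x))$.

A sample with no links contributes a constant. A pair $(x,y)$ linked only to each other gives a scalar minimization problem. Its value is a constant minus $\sigma B^{-2(\tau+\varepsilon)/\sigma}e^{-|x-y|^2/2\sigma}$. Consequently, there are constants $c_0,c_1$ and functions $D_\infty,H_\infty$ such that, uniformly,

$$
\begin{aligned}
H(x,y)&=c_0+c_1e^{-|x-y|^2/2\sigma}+O(\Lambda(x)+\Lambda(y))&&\text{for all }x,y,\\
D(x,y)&=D_\infty(x)+O(\Lambda(y))&&\text{for all }x,y,\\
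H(x,y)&=H_\infty(x)+O(\Lambda(y))&&\text{for }|x|\le\rho\text{ and all }y.
\end{aligned}
\tag{13}
$$

**A change of transport partner.** Set $N=R^2/2\sigma$ and $J_R(t)=\frac d{dt}G(Re,Rte)$.

**Lemma 3.** *Uniformly for $t\in[\frac32,3]$, as $R\to\infty$,*
$$
J_R(t)=e^{-NI(t)+O(R)},\qquad I(t)=(t-1)^2+\lambda\big((t-1)^2-1-\lambda\big)_+ .
$$

*Proof.* Take $x_1=Re$ and $y_1=Rte$, and let all other samples be arbitrary points of $\{|z|\le\rho\}$. Put $b=(t-1)^2$. Then $\mathsf C=\frac{R^2}2\hat{\mathsf C}+O(R)$, where, for $i,j\ge2$,

$$
\hat{\mathsf C}_{11}=b,\qquad\hat{\mathsf C}_{1j}=1,\qquad\hat{\mathsf C}_{i1}=t^2,\qquad\hat{\mathsf C}_{ij}=0.
$$

Define $\hat\alpha_1=\lambda\min\{1,b/(1+\lambda)\}$ and $\hat\beta_1=\lambda(b-\hat\alpha_1)$, and let all other coordinates be zero. We claim that

$$
\hat\alpha_i=\lambda\min_j(\hat{\mathsf C}_{ij}-\hat\beta_j),\qquad\hat\beta_j=\lambda\min_i(\hat{\mathsf C}_{ij}-\hat\alpha_i).
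$$

All equations except the one for $\hat\alpha_1$ follow from $0\le\hat\alpha_1\le1$ and $\hat\beta_1\le b\le t^2$. Since $B\ge2$, the remaining equation reads $\hat\alpha_1=\lambda\min\{b-\hat\beta_1,1\}$. If $b\le1+\lambda$, then $b-\hat\beta_1=b/(1+\lambda)\le1$. Otherwise, $b-\hat\beta_1=(1-\lambda)b+\lambda^2\ge1$. This proves the claim.

Each soft minimum in (7) differs from the corresponding minimum by at most $\varepsilon\log B$. Thus $\frac{R^2}2(\hat\alpha,\hat\beta)$ solves (7) up to an error $O(R)$. By contraction, it lies within $O(R)$ of the exact solution. Since $\hat\beta_1=\frac\lambda{1+\lambda}I(t)=\frac\tau\sigma I(t)$,

$$
\sum_i\pi_{i1}=B^{-1}e^{-\beta_1/\tau}=e^{-NI(t)+O(R)}.
$$

Finally, $\frac d{dt}U=R\sum_i\pi_{i1}(Rt-e\cdot x_i)$. For $R\ge\rho$, each factor $Rt-e\cdot x_i$ lies in $[R/2,4R]$. All estimates are uniform in the remaining samples, so they survive averaging. ∎

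Let $\kappa=1+\sqrt{1+\lambda}\in(2,3)$. The function $I$ is convex, and $I(\kappa)=1+\lambda$. Its one-sided derivatives at $\kappa$ are $\zeta-\gamma$ and $\zeta+\gamma$, where $\zeta=(2+\lambda)\sqrt{1+\lambda}$ and $\gamma=\lambda\sqrt{1+\lambda}>0$. Hence

$$
I(t)\ge1+\lambda+\zeta(t-\kappa)+\gamma|t-\kappa|.
\tag{14}
$$

**An oscillating test measure.** Set $g(t)=\zeta(t-\kappa)-A(t-\kappa)^2$ and $\chi(t)=e^{Ng(t)}$. Since $\kappa^2>4$, we can fix $A$ so large that

$$
\sup_tg(t)<1-\lambda,\qquad\sup_t\big(g(t)-t^2\big)<-4,\qquad\sup_{t\notin[3/2,3]}g(t)<-4.
\tag{15}
$$

Fix $\omega_0>0$ with $\omega_0^2=7\max\{8A,32\}$. For $\omega\in[\omega_0,\omega_0+1]$, let $\nu$ be the image under $t\mapsto Rte$ of the complex measure

$$
-\frac d{dt}\Big(\chi(t)\,e^{i\omega N(t-\kappa)}\Big)\,dt.
$$

This measure has mass zero, and its density has modulus at most $CN(1+|t|)\chi(t)$. Also, $\Lambda(Rte)\le\exp(-Nt^2+2N\rho|t|/R)$. The strict inequalities in (15) therefore give, for large $R$ and uniformly in $\omega$,

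$$
\|\chi\|_{L^1}+|\nu|(\mathbb R^d)\le e^{(1-\lambda)N},\qquad
\int\Lambda\,d|\nu|\le e^{-4N},\qquad
R\int_{t\notin[3/2,3]}\chi\,dt\le e^{-4N}.
\tag{16}
$$

By the third line of (13), $Q(\mu_l,\nu)=O(e^{-4N})$ for every $l$.

**Upper bound on the diagonal term.** Let $Z\sim\mathcal N(0,2N)$, so that $e^{-N(t-t')^2}=\mathbb E\,e^{iZ(t-t')}$. The function $\chi$ is a Gaussian, so its Fourier transform at $s$ has modulus $\|\chi\|_{L^1}e^{-s^2/4AN}$. It follows that

$$
\iint e^{-|x-y|^2/2\sigma}\,d\nu(x)\,d\bar\nu(y)=\|\chi\|_{L^1}^2\,\mathbb E\Big[Z^2e^{-(Z+\omega N)^2/2AN}\Big].
$$

Splitting the expectation at $|Z|=\omega N/2$ bounds it by $CN(e^{-\omega^2N/8A}+e^{-\omega^2N/32})\le CNe^{-7N}$. The double integral is thus at most $e^{-4N}$ for large $R$. The first line of (13) and the bounds (16) now give

$$
\widetilde Q(\nu,\bar\nu)\le Ce^{-4N}+C\,|\nu|(\mathbb R^d)\int\Lambda\,d|\nu|\le Ce^{-(3+\lambda)N}.
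\tag{17}
$$

**Lower bound on the cross term.** Let $\mu=\delta_{Re}-\delta_0$. Since $H$ is bounded, so are $\widetilde Q(\mu,\mu)$ and $Q(\mu,\mu_l)$. By (16) and the last two lines of (13),

$$
\widetilde Q(\mu,\nu)=-B^2\int G(Re,y)\,d\nu(y)+O(e^{-4N}).
$$

Integrate by parts. Lemma 1 gives $|J_R|\le CR$ on the whole line, so (16) allows us to restrict the integral to $[\frac32,3]$. We obtain

$$
\widetilde Q(\mu,\nu)=-B^2e^{-(1+\lambda)N}\Psi_R(\omega)+O(e^{-4N}),
\tag{18}
$$

where

$$
\Psi_R(\omega)=e^{(1+\lambda)N}\int_{3/2}^3J_R(t)\,\chi(t)\,e^{i\omega N(t-\kappa)}\,dt
$$

is an entire function of $\omega$. Lemma 3 and (14) give

$$
0<e^{(1+\lambda)N}J_R(t)\,\chi(t)\le e^{CR-N\gamma|t-\kappa|}.
$$

For $|t-\kappa|\le1/R$, the same quantity is at least $e^{-CR}$, because $I$ and $g$ are locally Lipschitz. After enlarging $C$,

$$
\Psi_R(0)\ge e^{-CR},\qquad|\Psi_R(\omega)|\le e^{CR}\quad\text{for }|\operatorname{Im}\omega|\le\gamma.
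$$

We use the two-constants theorem (Ransford, 1995, Sec. 4.3). It states that if a holomorphic function has modulus at most $M$ on a bounded domain, and at most $m$ on a boundary set of harmonic measure $\vartheta$ seen from $z_0$, then its modulus at $z_0$ is at most $m^\vartheta M^{1-\vartheta}$.

Apply it at $z_0=0$ to the rectangle $\{-1<\operatorname{Re}\omega<\omega_0+2,\ |\operatorname{Im}\omega|<\gamma\}$, slit along $[\omega_0,\omega_0+1]$. The slit has harmonic measure $\vartheta>0$, independent of $R$. Hence some $\omega=\omega_R\in[\omega_0,\omega_0+1]$ satisfies $|\Psi_R(\omega)|\ge e^{-2CR/\vartheta}$. For this choice and large $R$, (18) gives

$$
|\widetilde Q(\mu,\nu)|\ge e^{-(1+\lambda)N-O(R)}.
\tag{19}
$$

**Comparison of the two bounds.** Substituting (17) and (19) into (12) yields

$$
e^{-(2+2\lambda)N-O(R)}\le Ce^{-(3+\lambda)N}.
$$

Since $\lambda<1$ and $N=R^2/2\sigma$, this fails for large $R$. Proposition 2 follows. ∎

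### C.3 From Negative Directions to Instability

**Proof of Theorem 1.** Let $q$ be diffuse, and fix $n\ge1$. Proposition 2 gives $h_1,\dots,h_n\in\mathcal M_0$ for which the matrix $(Q(h_i,h_j))_{ij}$ is negative definite. Choose the ball $\mathcal B$ of Appendix B to contain their supports as well.

(a) Each component of $\nabla\Phi_q$ is analytic and vanishes on $\operatorname{supp}q$. Since $q$ is diffuse, $\Phi_q$ is constant. Thus $\mathcal L_q$ is a Hilbert–Schmidt integral operator, and

$$
\langle\mathcal L_q\xi,\xi'\rangle=-Q(h_\xi,h_{\xi'}),\qquad h_\xi(\varphi)=\int\nabla\varphi\cdot\xi\,dq.
$$

If $\varphi\in\mathcal A$ is annihilated by $h_\xi$ for every smooth $\xi$, then $\nabla\varphi=0$ on $\operatorname{supp}q$. Diffuseness again makes $\varphi$ constant. By Lemma 2, we can approximate each $h_i$ by some $h_{\xi_i}$ so closely that $(\langle\mathcal L_q\xi_i,\xi_j\rangle)_{ij}$ is positive definite. The min–max principle gives $n$ positive eigenvalues, and $n$ was arbitrary.

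(b) Consider the measures $h=wq$, where $w$ is bounded and $\int w\,dq=0$. A function in $\mathcal A$ annihilated by all of them is constant on $\operatorname{supp}q$, and hence constant. By Lemma 2, one of them satisfies $Q(h,h)<0$. If $q\in\mathcal P(\Omega)$, then $q+sh\in\mathcal P(\Omega)$ for small $s$ of either sign. By (8), $q$ is not a local minimizer. ∎

**Proof of Corollary 1.** Take smooth fields $\xi_1,\dots,\xi_j$ as in part (a), with $q=p$. When the generated law and the target both equal $p_n$, the first term of (4) vanishes. The entries $\langle\mathcal L_{p_n}\xi_i,\xi_{i'}\rangle$ are then integrals of fixed continuous functions against $p_n^{\otimes2B}$. Almost surely $p_n\to p$ weakly, so this $j\times j$ matrix is eventually positive definite. ∎

## Appendix D. Long-Time Behavior of the Mean Dynamics

This section proves Theorem 2. We show that any trajectory converging to a diffuse law can be perturbed to reach a strictly lower limiting energy. Norms $\|\cdot\|_2$ and inner products refer to $L^2(p_{\rm ref};\mathbb R^d)$.

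### D.1 Well-Posedness and Local Expansions

Write $q_f=f_\#p_{\rm ref}$, $\mathcal F(f)=F_B(q_f)$, and $v(f)=-\nabla\Phi_{q_f}\circ f$. Both $\mathcal F(f)$ and $v(f)(z)$ are averages of fixed smooth functions of finitely many values of $f$. In particular, $v$ is Lipschitz on bounded subsets of $\mathcal X$.

Since $\pi_{ij}\le1$, we have $\|v(f)\|_\infty\le C(1+\|f\|_\infty)$. Hence $\|f_t\|_\infty$ stays bounded on bounded time intervals, forward and backward. The map $f_t$ is the composition of $f_0$ with the flow of the smooth field $-\nabla\Phi_{q_t}$, so its $C^k$ norm stays bounded on these intervals too. Thus (3) has a global flow, and each time-$t$ map is a homeomorphism of $\mathcal X$. Along this flow,

$$
\frac d{dt}\mathcal F(f_t)=-\|v(f_t)\|_2^2.
\tag{20}
$$

The derivative of $v$ at $f_t$ is the self-adjoint operator

$$
(L_tw)(z)=-\nabla^2\Phi_{q_t}(f_t(z))\,w(z)-\int\nabla_x\nabla_yH_{q_t}(f_t(z),f_t(z'))\,w(z')\,dp_{\rm ref}(z').
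$$

For $\|w\|_\infty\le1$, put $n_t(w)=v(f_t+w)-v(f_t)-L_tw$. Taylor's theorem gives $|n_t(w)(z)|\le C(|w(z)|^2+\|w\|_2^2)$, and

$$
\begin{gathered}
\|n_t(w)\|_s\le C\|w\|_\infty\|w\|_s\quad(s=2,\infty),\qquad
\|L_t\|_{2\to2}\le C,\qquad
\|\dot L_t\|_{2\to2}\le C\|v(f_t)\|_\infty,\\
\mathcal F(f_t+w)\le\mathcal F(f_t)-\langle v(f_t),w\rangle-\tfrac12\langle L_tw,w\rangle+C\|w\|_\infty\|w\|_2^2.
\end{gathered}
\tag{21}
$$

For $\tau<\infty$, Lemma 1 makes $C$ independent of $t$. For $\tau=\infty$, the same holds along a bounded trajectory.

### D.2 Escape from a Diffuse Limit

Let $\ell(f_0)=\inf_{t\ge0}\mathcal F(f_t)\in[-\infty,\infty)$.

**Lemma 4.** *Suppose that the solution starting from $f_0$ converges to a diffuse $q\in\mathcal P_c$. There is $c>0$ such that every neighborhood of $f_0$ in $\mathcal X$ contains some $g_0$ with $\ell(g_0)\le\ell(f_0)-c$.*

*Proof.* Below, uniform statements hold on $\mathbb R^d$ when $\tau<\infty$. When $\tau=\infty$, they hold on a ball containing the ranges of all $f_t$.

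**The limit is an equilibrium.** Weak convergence gives couplings $X_t\sim q_t$, $X\sim q$ with $\mathbb E\min\{1,|X_t-X|\}\to0$. The derivatives of $U$ are bounded and Lipschitz on the relevant set. Hence $\Phi_{q_t}\to\Phi_q$ and $H_{q_t}\to H_q$ uniformly, together with their derivatives, and $\ell(f_0)=F_B(q)$.

Moreover, $\|v(f_t)\|_2^2\to\int|\nabla\Phi_q|^2dq$. By (20), this limit is zero. Theorem 1 shows that $\Phi_q$ is constant, so

$$
\delta_T:=\sup_{t\ge T}\big(\|v(f_t)\|_\infty+\|\nabla^2\Phi_{q_t}\circ f_t\|_\infty\big)\longrightarrow0.
$$

**A spectral gap along the trajectory.** Take an eigenfunction $\xi$ of $\mathcal L_q$ with eigenvalue $r_*>0$. The eigenvalue equation extends $\xi$ to a smooth function that is bounded on the relevant set. Since $\mathcal L_q$ is compact, we can choose $r\in(0,r_*)$ at distance $2\gamma_0>0$ from $\operatorname{spec}\mathcal L_q\cup\{0\}$.

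The nonzero spectrum of an integral operator with kernel $K(X(z),X(z'))$ depends only on $K$ and on the law of $X$. We may therefore realize both $\mathcal L_q$ and the integral part of $L_t$ on the probability space of the coupling above. There, their Hilbert–Schmidt distance tends to zero. The multiplication part of $L_t$ also tends to zero in norm. Hence, for all large $t$ and all $w$,

$$
\|(L_t-r)w\|_2\ge\gamma_0\|w\|_2.
\tag{22}
$$

The Rayleigh quotient of $\xi\circ f_T$ for $L_T$ tends to $r_*$. Thus, for all large $T$,

$$
\langle(L_T-r)\,\xi\circ f_T,\ \xi\circ f_T\rangle>0,\qquad
\|\xi\circ f_T\|_\infty\le M_0\|\xi\circ f_T\|_2,
\tag{23}
$$

with $M_0$ independent of $T$.

**An invariant cone.** Let $C\ge1$ dominate all constants below. Fix $a\in(0,1]$ with $Ca\le\min\{\gamma_0^2,r/8\}$. Take $T$ so large that (22) holds for $t\ge T$, (23) holds, and $\delta_T\le a$.

For small $s>0$, let $g_t$ be the solution of (3) with $g_T=f_T+s\,\xi\circ f_T$. The difference $w_t=g_t-f_t$ satisfies $\dot w=L_tw+n_t(w)$. Let $t_*\in(T,\infty]$ be the first time after $T$ at which $\|w_t\|_\infty=a$.

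On $[T,t_*)$, the quantity $P(t)=\langle(L_t-r)w_t,w_t\rangle$ satisfies

$$
\begin{aligned}
\dot P&=2rP+2\|(L_t-r)w\|_2^2+2\langle(L_t-r)w,n_t(w)\rangle+\langle\dot L_tw,w\rangle\\
&\ge2rP+(2\gamma_0^2-Ca-C\delta_T)\|w\|_2^2\ \ge\ 2rP.
\end{aligned}
$$

By (23), $P$ remains positive. Consequently,

$$
\frac d{dt}\|w\|_2\ge(r-Ca)\|w\|_2\ge\frac r2\|w\|_2.
\tag{24}
$$

Since $\|w\|_2\le\|w\|_\infty$, the time $t_*$ is finite.

**A fixed decrease of energy.** On $[T,t_*]$,

$$
\|\dot w\|_\infty\le(\delta_T+Ca)\|w\|_\infty+C\|w\|_2\le\frac r4\|w\|_\infty+C\|w\|_2.
$$

Grönwall's inequality, (23), and (24) give

$$
\|w_t\|_\infty\le e^{r(t-T)/4}\|w_T\|_\infty+C\int_T^te^{r(t-t')/4}\|w_{t'}\|_2\,dt'\le M\|w_t\|_2,
$$

where $M=M_0+4C/r$. Hence $\|w_{t_*}\|_2\ge a/M$. Using $P(t_*)>0$ in the last inequality of (21), we obtain

$$
\mathcal F(g_{t_*})\le\mathcal F(f_T)+a\delta_T-\frac{ra^2}{4M^2}.
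$$

The number $c=ra^2/(8M^2)$ depends on neither $T$ nor $s$. Fix $T$ so large that also $\mathcal F(f_T)+a\delta_T\le\ell(f_0)+c$. Then $\ell(g_0)\le\ell(f_0)-c$ for every small $s$. The time-$T$ map is a homeomorphism, so $g_0\to f_0$ in $\mathcal X$ as $s\to0$. ∎

### D.3 Genericity

**Proof of Theorem 2.** For $b\in\mathbb R$, the set $O_b=\{f_0:\ell(f_0)<b\}$ is open, because $\ell$ is an infimum of continuous functions. Its boundary is therefore closed and nowhere dense. By Baire's theorem,

$$
\mathcal G=\mathcal X\setminus\bigcup_{b\in\mathbb Q}\partial O_b
$$

is a dense $G_\delta$ set.

Suppose that $f_0$ converges to a diffuse law. By Lemma 4, $f_0\in\partial O_b$ for every $b\in(\ell(f_0)-c,\ell(f_0)]$. Thus $f_0\notin\mathcal G$.

If the limit is a diffuse target $p$, then $\ell(f_0)=0$, so $f_0$ belongs to the single nowhere dense set $\partial O_0$. The last assertion follows from Lemma 4 and (20), after halving $c$. ∎

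## Appendix E. Comparison of Relaxed and Exact Marginals

This section proves Propositions 3 and 4.

### E.1 A Uniform Bound under Relaxation

Put $\theta=\varepsilon/\sigma$. It suffices to show that

$$
0\le\mathbb E\,U(\mathbf X,\mathbf Y)-\mathrm{UOT}(q,p)\le\frac{2\tau}\theta B^{-\theta},
\tag{25}
$$

and then apply this to the pairs $(q,p)$, $(q,q)$, and $(p,p)$.

For the lower bound, insert the expectation of the optimal batch plan into (1). The bound follows from joint convexity of KL, because the product of the two empirical measures has expectation $q\otimes p$.

For the upper bound, let $\pi=r\,(q\otimes p)$ be the optimal population plan. Write $s(x)=\int r(x,y)\,dp(y)$ and $t(y)=\int r(x,y)\,dq(x)$. These functions are positive and continuous, and they satisfy the population form of (6) (Séjourné et al., 2019; Jeon et al., 2026, Appendix A.1):

$$
r(x,y)=e^{-|x-y|^2/2\varepsilon}\big(s(x)\,t(y)\big)^{-\tau/\varepsilon}.
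\tag{26}
$$

Use the batch plan with entries $r(X_i,Y_j)/B^2$. Its transport and entropy terms have their population values in expectation. Let $\hat s=B^{-1}\sum_jr(X_1,Y_j)$. The expected excess of its first marginal KL term is

$$
\mathbb E\Big[\hat s\log\frac{\hat s}{s(X_1)}\Big]
=\mathbb E\Big[r(X_1,Y_1)\log\frac{\hat s}{s(X_1)}\Big]
\le\int\log\Big(1+\frac r{Bs}\Big)d\pi
\le\frac{B^{-\theta}}\theta\int\Big(\frac rs\Big)^\theta d\pi.
$$

Here we used exchangeability, Jensen's inequality in $Y_2,\dots,Y_B$, and $\log(1+z)\le z^\theta/\theta$.

By (26), $(r/s)^\theta\le s^{-(\tau+\varepsilon)/\sigma}\,t^{-\tau/\sigma}$. The numbers $(\tau+\varepsilon)/\sigma$ and $\tau/\sigma$ sum to one, and $\int s^{-1}d\pi=\int t^{-1}d\pi=1$. Hölder's inequality therefore bounds the last integral by one. The second marginal is treated in the same way, which proves (25). ∎

### E.2 A Large Defect under Exact Marginals

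Let $\Gamma_{qp}=\mathbb E\,\Gamma(\mathbf X,\mathbf Y)$, with $\Gamma$ as in (10), and define $\Gamma_{qq}$ and $\Gamma_{pp}$ analogously. Then

$$
F_B(q)=\tfrac12\Gamma_{qq}+\tfrac12\Gamma_{pp}-\Gamma_{qp},\qquad
\bar x\cdot\bar y\le\Gamma(\mathbf x,\mathbf y)\le\frac1B\sum_i\max_jx_i\cdot y_j,
\tag{27}
$$

where $\bar x$ and $\bar y$ are the batch means. The lower bound comes from the product plan.

For $Y$ uniform on the cube, $\mathbb E\,e^{x\cdot Y}\le e^{|x|^2/6}$. The maximal inequality for sub-Gaussian variables gives

$$
\Gamma_{qp}\le\sqrt{\tfrac23\log B}\ \mathbb E_q|X|,\qquad
\tfrac12\Gamma_{pp}\le\tfrac16\sqrt{2d\log B}\le\frac d{18B}.
$$

Since $\Gamma_{qq},\Gamma_{pp}\ge0$, we have $F_B(q)\ge-\sqrt{\log B}\ \mathbb E_q|X|$. This proves the bound on the mean norm.

**Distributions with low energy.** Let $m=2d/(3B)$, and let $e_1,\dots,e_d$ be the coordinate vectors. For $0<w<1$, set

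$$
q_w=(1-w)\,\delta_0+\frac w{2d}\sum_{l=1}^d\big(\delta_{me_l/w}+\delta_{-me_l/w}\big).
$$

By (27), $\Gamma_{q_wq_w}\le B\,\mathbb E(X\cdot X')_+=Bm^2/(2d)=2d/(9B)$.

With probability $Bw(1-w)^{B-1}$, the source batch contains exactly one nonzero sample. Match it to its best partner with a permutation plan. The maximum of $B$ independent uniform variables on $[-1,1]$ has mean $(B-1)/(B+1)\ge1/3$. Thus the conditional expectation of $\Gamma$ is at least $m/(3Bw)-\varepsilon\log B$. For every other source batch, the conditional expectation is nonnegative by (27). Therefore $\liminf_{w\to0}\Gamma_{q_wp}\ge m/3=2d/(9B)$, and

$$
\limsup_{w\to0}F_B(q_w)\le\frac d{9B}+\frac d{18B}-\frac{2d}{9B}=-\frac d{18B}.
$$

Hence $F_B(q_w)\le-d/(20B)$ for all small $w$.

**Their population divergence.** The identity in (27) also holds for $\mathcal S$, with the population gains

$$
\Gamma^{\rm pop}_{qp}=\max_\pi\Big\{\int x\cdot y\,d\pi-\varepsilon\,\mathrm{KL}(\pi\|q\otimes p)\Big\},
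$$

where $\pi$ ranges over couplings of $q$ and $p$. The identity coupling gives $\Gamma^{\rm pop}_{q_wq_w}\ge m^2/w-\varepsilon\log(2d+1)$. Moreover, $\Gamma^{\rm pop}_{q_wp}\le m\sqrt d$ and $\Gamma^{\rm pop}_{pp}\ge0$. Hence $\mathcal S(q_w,p)\to\infty$ as $w\to0$. ∎
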